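# Testing Equality of Distributions Without Moment Conditions: The Sample Complexity of Rank Tests Against Every Alternative

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-sample test whose guarantees do not depend on the tails or the measurement scale of the data can do no better than a rank test. We determine, up to absolute constants, how many observations the most powerful rank test needs against an arbitrary pair of distributions on the real line. For error probabilities $\varepsilon\le1/4$, the answer is the first $m$ at which a coefficient $\chi_m$, obtained by $m$-fold integration over pooled quantile levels, reaches $1/\varepsilon$. No moment, smoothness or contiguity condition is imposed. The proof shows that the second-moment method is always sharp for two-sample ranks, and it extends to rank tests of independence with bounded copula densities. We also give a Hilbert–Schmidt functional that determines the sample size within one logarithmic factor, and a sliding quadratic rank statistic that is optimal within the same factor. Two families of alternatives are solved explicitly and show that both ends of this range occur.

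## 1 Introduction

How many observations are needed to tell two distributions $F$ and $G$ on the real line apart? If the test may use the exact form of $F$ and $G$, the answer is classical. For error probabilities $\varepsilon$, it is of order $\log(1/\varepsilon)$ divided by the squared Hellinger distance. This answer presupposes that one knows where on the measurement scale the distributions differ. For earnings, losses and clinical scores, the scale may be arbitrary and little may be known about the tails. One then wants guarantees that survive every increasing transformation of the data.

Zou, Guan, Yuan and Feng (2026) weaken the tail assumptions behind the Wasserstein test by integrating quantile functions repeatedly. Their metrics $\Delta_{n,p}$, $n\ge2$, need only a finite mean. Their limit distributions require smooth densities, and their local theory does not order the tests by power. Beare and Kaji (2026) give exact conditions for weak convergence of the integrated quantile process, and show that some moment restriction is necessary. These results concern particular statistics. They leave open what power any procedure can achieve once all assumptions on scale and tails are dropped. By a Ramsey argument, this is a question about the most powerful rank test.

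That test has been studied since Hoeffding (1951) and Lehmann (1953). Its exact power is a sum of multiple integrals over exponentially many orderings. The asymptotic theory treats alternatives that approach the null along a fixed direction (Chernoff and Savage, 1958; Hájek and Šidák, 1967), or a fixed alternative as the level tends to zero (Hájek, 1974). Ranks are fully efficient in both regimes, but neither conclusion is uniform over alternatives. The closest non-asymptotic work is that of Diakonikolas, Kane and Nikishkin (2015). They find the worst-case sample size $\max\{k^{4/5}\eta^{-6/5},k^{1/2}\eta^{-2}\}$ over pairs that differ by $\eta$ on some partition into $k$ intervals. Pair-by-pair benchmarks for categorical data appear in Acharya et al. (2012). We know of no earlier characterization of the rank sample size for each individual pair.

The difficulty is that ranks are dependent, so their Hellinger affinity does not factorize. The second moment of the likelihood ratio is tractable and is the usual source of lower bounds (Ingster and Suslina, 2003). In general it gives no upper bound, because it can be dominated by rare events. We show that for two-sample ranks this changes the sample size by at most a constant factor.

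The paper makes three contributions. First, we prove that the rank sample size is of the order of $\min\{m:\chi_m\ge1/\varepsilon\}$, with absolute constants, for all $F\ne G$ and $\varepsilon\le1/4$ (Theorem 3.1). Second, we show that a second-order functional of $F-G$ determines this order within one logarithm, and that quadratic rank statistics attain the resulting upper bound (Theorem 3.4). Third, we compare this benchmark with the statistics $\widehat\Delta_{n,p}$ and evaluate it for oscillating and localized alternatives.

Section 2 defines the coefficients and states their structural properties. Section 3 gives the testing results, Section 4 the examples, and Section 5 concluding remarks. All proofs are in the Supplementary Material that follows.

*Notation.* We write $\mathsf P$ and $\mathsf E$ for probability and expectation, and $\pi_m(t)=e^{-t}t^m/m!$. A prime on a random variable denotes an independent copy. The Euclidean, $L^p(0,1)$ and Hilbert–Schmidt norms are $\|\cdot\|$, $\|\cdot\|_p$ and $\|\cdot\|_{\rm HS}$. Positive constants $c,C$ may change from line to line and are absolute unless stated otherwise. The relation $a\asymp b$ means $cb\le a\le Cb$.

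## 2 Repeatedly integrated overlap coefficients

Section 2.1 defines $\chi_m$, Section 2.2 relates it to the Hellinger affinity of the ranks, and Section 2.3 bounds it by a second-order functional.

### 2.1 Definition and basic properties

For arbitrary distributions $F,G$ on $\mathbb R$, put $H=(F+G)/2$ and
$$h(u)=\frac{dF}{dH}\big(H^{-1}(u)\big)-1,\qquad \Lambda(u)=\int_0^uh(v)\,dv .$$
Then $|h|\le1$ and $\Lambda(1)=0$. If $U$ has density $1+h$, then $H^{-1}(U)\sim F$, and density $1-h$ gives $G$. Ordering the variables $U$ orders the observations with ties broken at random. Ranks are always understood in this sense.

For bounded functions on $[0,1]^2$, define
$$(\mathcal A\varphi)(u,v)=\int_0^u\!\!\int_0^v\{1+h(x)h(y)\}\,\varphi(x,y)\,dy\,dx .$$

**Definition 2.1.** The $m$-th overlap coefficient of $F$ and $G$ is $\chi_m=(m!)^2(\mathcal A^m1)(1,1)$.

This is the recursion for the signature kernel of the curve $u\mapsto(u,\Lambda(u))$; see Király and Oberhauser (2019) and Salvi et al. (2021).

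To interpret it, consider the *labelled model* of i.i.d. pairs $O_i=(U_i,s_i)\in(0,1)\times\{\pm1\}$. Under $\mathsf P_0$, $U_i$ is uniform and $s_i$ is an independent fair sign. Under $\mathsf P_1$, each pair has relative density $w(u,s)=1+sh(u)$, so a fair coin decides whether it comes from $F$ or $G$. Let $\mathcal R_m$ be the $\sigma$-field generated by the labels and ranks of $O_1,\dots,O_m$. The likelihood ratio of these data is
$$L_m=\mathsf E_0\Big[\prod_{i\le m}w(O_i)\,\Big|\,\mathcal R_m\Big].\tag{2.1}$$

**Proposition 2.1.** *Let $U_{(1)}<\dots<U_{(m)}$ be uniform order statistics. Then*
$$\chi_m=\mathsf E_0L_m^2=\mathsf E\prod_{i\le m}\{1+h(U_{(i)})h(U'_{(i)})\}=\sum_{S\subset\{1,\dots,m\}}\Big\{\mathsf E\prod_{i\in S}h(U_{(i)})\Big\}^2.\tag{2.2}$$
*Moreover, $1\le\chi_m\le2^m$ and $\chi_{m+l}\ge\chi_m\chi_l$. If $F\ne G$, then $\chi_m\to\infty$.*

### 2.2 Sharpness of the second moment

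The central inequality holds in a wider setting.

**Condition 1 (Bounded rank model).** The observations lie in $(0,1)^d\times\mathcal S$, with $\mathcal S$ finite. Under $\mathsf P_0$ their law is the product of Lebesgue measure and a label distribution $\mu$. Under $\mathsf P_1$ they have relative density $w\le B$, and each of the $d$ coordinates is still uniform. The $\sigma$-field $\mathcal R_m$ is generated by the labels and the coordinatewise ranks.

Every pair $F,G$ satisfies Condition 1 with $d=1$ and $B=2$. The condition also covers $k$-sample problems, and independence testing against bounded copula densities. Define $L_m$ by (2.1), and put
$$\chi_m=\mathsf E_0L_m^2,\qquad \rho_m=\mathsf E_0\sqrt{L_m},\qquad \bar\chi(t)=\sum_m\pi_m(t)\chi_m,\qquad \bar\rho(t)=\sum_m\pi_m(t)\rho_m .$$

**Theorem 2.2 (Reverse inequality).** *Under Condition 1 there is an integer $K=K(d,B)$ such that*
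$$\bar\rho(Kt)^2\le e/\bar\chi(t)\qquad\text{for all }t\ge1 .$$

Hölder's inequality gives $\bar\rho(t)^2\ge1/\bar\chi(t)$ in any experiment, and this is the second-moment method. Theorem 2.2 reverses it at the cost of a constant factor in the sample size.

Boundedness of $w$ alone would not suffice. Let $|h|=1$, and suppose that each observation independently unlocks the whole sample with probability $1/M$, while otherwise nothing is seen. The second moment is then large after $O(\log M)$ observations, but testing needs order $M$. The proof uses a property specific to ranks: one observation can raise the likelihood ratio greatly only if an adjacent spacing has a large posterior mean. Such a spacing in turn makes the next observation informative.

### 2.3 A Hilbert–Schmidt functional

Let $0=\Gamma_0<\Gamma_1<\cdots$ be the arrival times of a unit-rate Poisson process. For $t>0$, let $g(y)$ be either $h(y/t)$ or $h(1-y/t)$ on $(0,t)$, and zero elsewhere. For $x\ge0$, put
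$$D_i(x)=\int_{x+\Gamma_i}^{x+\Gamma_{i+1}}g(y)\,dy,\qquad \Sigma(x)=\big(\mathsf E[D_i(x)D_j(x)]\big)_{i,j\ge0}.$$
Thus $D(x)$ lists the rescaled increments of $F-G$ over consecutive random cells of pooled mass about $1/t$.

**Definition 2.2.** Let $\mathcal I(t)$ be the supremum of $\|\Sigma(x)\|_{\rm HS}$ over $x\ge0$ and both choices of $g$. Set $t_*=\inf\{t:\mathcal I(t)\ge1\}$.

Since $\sum_i|D_i(x)|\le t$, we have $\mathcal I(t)\le t^2$ and $t_*\ge1$.

**Theorem 2.3 (Second-order control).** *There are absolute constants $\delta_0,C>0$ such that $\mathcal I(m)\le\delta_0$ implies $\chi_m\le C$, for all $F,G$ and all integers $m\ge1$.*

The sum in (2.2) contains correlations of every order. Theorem 2.3 shows that second moments of increments, started from an arbitrary quantile level, control all of them.

## 3 Two-sample testing and sample complexity

Let $X_1,\dots,X_N$ and $Y_1,\dots,Y_N$ be independent samples. We test equality of their distributions against a given pair $F\ne G$. For $0<\varepsilon\le1/4$, let $N_\varepsilon(F,G)$ be the least $N$ for which some possibly randomized rank test has level at most $\varepsilon$ and power at least $1-\varepsilon$. The test may depend on $F$ and $G$. Write $N_*=N_{1/4}$. By discarding observations, the results on $N_\varepsilon$ extend to unequal sample sizes with bounded ratio.

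### 3.1 The exact order

Put $m_\varepsilon=\min\{m:\chi_m\ge1/\varepsilon\}$.

**Theorem 3.1 (Sample complexity of rank tests).** *There is an absolute constant $C$ such that, for all distributions $F\ne G$ on $\mathbb R$ and all $0<\varepsilon\le1/4$,*
$$m_\varepsilon/48\ \le\ N_\varepsilon(F,G)\ \le\ C\,m_\varepsilon .$$

The overlap coefficients therefore do for rank tests what the Hellinger distance does for unrestricted tests. Algebraic properties of $\chi_m$ become statements about power. For example, misrecorded group labels cost rank tests no more, in order, than they cost likelihood ratio tests.

**Corollary 3.2 (Misclassified labels).** *For $0<\vartheta\le1$, let $F_\vartheta=H+\vartheta(F-H)$ and $G_\vartheta=H+\vartheta(G-H)$. Then $N_\varepsilon(F_\vartheta,G_\vartheta)\le C\vartheta^{-2}N_\varepsilon(F,G)$.*

The characterization also holds in the general model.

**Theorem 3.3.** *Under Condition 1, let $M_\varepsilon$ be the least $m$ for which an $\mathcal R_m$-measurable test has both error probabilities at most $\varepsilon\le1/4$. Then $m_\varepsilon/2\le M_\varepsilon\le C(d,B)\,m_\varepsilon$.*

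### 3.2 Quadratic rank tests

Fix $t,\lambda\ge1$ and a matrix $\mathsf M=(\mathsf M_{il})_{i,l\ge0}$. Draw a Poisson number of labelled observations, with mean $(1+2\lambda)t$. Assign them independently to three groups with probabilities proportional to $1,\lambda,\lambda$. The first group consists of *separators*, which cut the line into cells numbered from $0$. In cell $i$, let $S_i,\widetilde S_i$ be the label sums of the other two groups, and let $n_i,\widetilde n_i$ be their counts. These quantities are zero beyond the last cell. With $0/0=0$, define
$$T=\max_j\frac{Q_j}{\sigma_j},\qquad Q_j=\sum_{i,l}\mathsf M_{il}S_{j+i}\widetilde S_{j+l},\qquad \sigma_j^2=\sum_{i,l}\mathsf M_{il}^2\,n_{j+i}\widetilde n_{j+l}.\tag{3.1}$$

**Theorem 3.4 (Quadratic statistics suffice).** *For all $F\ne G$,*
$$c\,t_*\le N_*\le C\,t_*\log(2t_*).$$
*The upper bound is achieved by applying (3.1) to a bounded number of disjoint subsamples, with $\mathsf M$ proportional to one of the matrices $\Sigma(x)$.*

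### 3.3 Tests that use more than the ranks

The next result explains why $N_\varepsilon$ is a benchmark for all procedures. It adapts the Ramsey reduction of Diakonikolas, Kane and Nikishkin (2015). For a strictly increasing $\tau:(0,1)\to\mathbb R$, let $F^\tau,G^\tau$ be the images under $\tau$ of the densities $1+h$ and $1-h$. These pairs all have the same rank distribution as $F,G$.

**Proposition 3.5.** *Let $\varphi$ be any test with level at most $\alpha>0$ under every continuous common distribution. Let $\beta_N$ be the largest power of a level-$\alpha$ rank test against $F,G$. The infimum over bounded $\tau$ of the power of $\varphi$ against $F^\tau,G^\tau$ is at most $\beta_N$.*

The statistics of Zou et al. (2026) can also be compared with $N_*$ on the original scale. Let $\widehat F^{[-n]},\widehat G^{[-n]}$ be the empirical quantile functions integrated $n-1$ times from $0$, and put
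$$\widehat\Delta_{n,p}=\big\|\widehat F^{[-n]}-\widehat G^{[-n]}\big\|_p,\qquad \varpi=\sup_{0<u<1}\frac{|\Lambda(u)|}{\sqrt{u(1-u)}}\le1 .$$

**Proposition 3.6.** *Let $n\ge1$, $p\in[1,\infty]$ and $q\ge0$. Suppose that, at sample size $N$,*
$$\mathsf P_{H,H}(\widehat\Delta_{n,p}>q)\le1/4,\qquad \mathsf P_{F,G}(\widehat\Delta_{n,p}>2^{1/p}q)\ge3/4 .$$
*Then $N\varpi^2\log(e/\varpi)\ge c$ and $N_*\le CN\log(2N)$.*

Thus, whenever an integrated quantile or Wasserstein statistic exceeds its null critical value by the margin $2^{1/p}\le2$, a rank test succeeds with at most a logarithmic factor more observations. No moments are assumed.

## 4 Examples

### 4.1 Oscillating alternatives

**Proposition 4.1.** *Let $h(u)=a\sin(2\pi ku)$, where $0<a\le1$ and $k\ge1$ is an integer. Then*
$$N_*\asymp t_*\asymp\max\big\{a^{-2},\ k^{2/3}a^{-4/3},\ (k/a)^{4/5}\big\}.$$

An unrestricted test needs order $a^{-2}$ observations for every $k$. Ranks match this exactly when $ka$ is bounded. There are then two further regimes, separated at $k\asymp a^{-4}$. The last has the exponent $4/5$ found by Diakonikolas et al. (2015) in their worst-case problem.

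Here $\varpi\le Ca/\sqrt k$. In the sense of Proposition 3.6, every $\widehat\Delta_{n,p}$ therefore needs at least $cka^{-2}/\log(2k/a)$ observations. For $k\asymp1/a$ this is nearly $N_*^{3/2}$.

### 4.2 Localized alternatives

**Proposition 4.2.** *For $0<b\le1/4$, let $h$ equal $1$ on $(\frac12-b,\frac12)$, $-1$ on $(\frac12,\frac12+b)$, and zero elsewhere. Then $t_*\asymp1/b$ and $N_*\asymp b^{-1}\log(1/b)$.*

The logarithm appears although the alternative is known, because ranks locate a quantile level only to within order $N^{-1/2}$. The two propositions show that neither bound in Theorem 3.4 can be improved.

## 5 Conclusion

We determined the sample complexity of two-sample rank tests, up to absolute constants, for every pair of distributions and every error level up to $1/4$. By Proposition 3.5, it is also the sample complexity of arbitrary tests whose guarantees do not depend on the measurement scale. Sliding quadratic statistics attain it within one logarithm. These results describe tests tuned to the alternative, and the constants have not been optimized. Sharp constants, very unequal sample sizes and unbounded copula densities are not covered.

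## Supplementary Material

### S1 Proof of Proposition 2.1

Under $\mathsf P_1$, given the order statistics, the sorted labels $s_{(i)}$ are independent with means $h(U_{(i)})$. The sorting permutation is uniform and independent of the sorted sample. Hence
$$L_m=m!\int_{0<u_1<\dots<u_m<1}\prod_i\{1+s_{(i)}h(u_i)\}\,du,$$
which is Hoeffding's (1951) formula. Squaring and averaging over fair signs gives the product in (2.2). Written as an integral over two simplices, this is Definition 2.1. Expanding the product gives the sum, and $1\le\chi_m\le2^m$ follows.

Split $m+l$ observations by index into groups of sizes $m$ and $l$. The $\mathsf P_0$-conditional expectation of $L_{m+l}$, given the labels and within-group ranks, is the product of the two independent group likelihood ratios. Jensen's inequality gives $\chi_{m+l}\ge\chi_m\chi_l$. This argument also applies under Condition 1.

Finally, $\mathsf Eh(U_{(m)})=m\int h(u)u^{m-1}du$. If $h\neq0$, this is nonzero for some $m$. Then $\chi_m>1$, and supermultiplicativity gives divergence. ∎

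### S2 Proof of Theorem 2.2

Constants in this section depend on $d$ and $B$. The sequence $L_m$ is a nonnegative $\mathsf P_0$-martingale, symmetric in the observations, with $L_m\le B^m$. Put $r_m=L_m/L_{m-1}$, with $r_m=1$ if $L_{m-1}=0$.

In coordinate $a$, the first $m$ observations create spacings numbered $j=0,\dots,m$. On $\{L_m>0\}$, define
$$\gamma_{a,j}=(m+1)\,\mathsf E_1[\text{length of spacing }j\text{ in coordinate }a\mid\mathcal R_m].$$

**Lemma S2.1.** *The following hold on $\{L_m>0\}$.*

(i) *We have $r_m\le Bm^d$ and $r_m\le B(2\gamma)^d$, where $\gamma$ is the largest $\gamma_{a,j}$ among the $2d$ spacings adjacent to $O_m$.*

(ii) *For every convex $\phi$ and every $a$, $\sum_j\phi(\gamma_{a,j})\le(m+1)\,\mathsf E_0[\phi(r_{m+1})\mid\mathcal R_m]$.*

*Proof.* (i) Let $A_m\subset A_{m-1}$ be the relevant atoms of $\mathcal R_m$ and $\mathcal R_{m-1}$, and let $s$ be the label of $O_m$ on $A_m$. Then $\mathsf P_0(A_m\mid A_{m-1})=\mu(s)m^{-d}$. On $A_{m-1}$,
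$$W:=\mathsf P_1(A_m\mid O_1,\dots,O_{m-1})\le B\mu(s)\prod_a\ell_a,$$
where $\ell_a\le1$ is the length of the spacing into which coordinate $a$ of $O_m$ must fall. Since $r_m=m^d\,\mathsf E_1[W\mid A_{m-1}]/\mu(s)$, the first bound follows.

Conditioning further on $A_m$ biases the law of $O_1,\dots,O_{m-1}$ by $W$. Convexity of $x\log x$ therefore gives
$$\log\mathsf E_1[W\mid A_{m-1}]\le\mathsf E_1[\log W\mid A_m]\le\log\{B\mu(s)\}+\sum_a\log\mathsf E_1[\ell_a\mid A_m].$$
On $A_m$, $\ell_a$ is the sum of two spacings adjacent to $O_m$. Hence $m\,\mathsf E_1[\ell_a\mid A_m]\le2\gamma$, which proves the second bound.

(ii) Consider the event that coordinate $a$ of $O_{m+1}$ falls in spacing $j$. Given $\mathcal R_m$, it has probability $1/(m+1)$ under $\mathsf P_0$. Because the marginals are uniform, it has probability $\gamma_{a,j}/(m+1)$ under $\mathsf P_1$. So the $\mathsf P_0$-mean of $r_{m+1}$, given $\mathcal R_m$ and this event, is $\gamma_{a,j}$. Apply Jensen's inequality. ∎

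We now vary an exponent together with the sample size. This is the method of Gross (1975), used for reverse inequalities by Mossel, Oleszkiewicz and Sen (2013). We need the following inequality of Wu (2000, Theorem 1.1). If $\eta$ is a Poisson process with intensity $\nu$ and $f(\eta)>0$ is integrable, then
$$\mathsf E[f\log f]-\mathsf Ef\log\mathsf Ef\le\mathsf E\int f(\eta)\,\Psi\Big(\frac{f(\eta+\delta_o)}{f(\eta)}\Big)\nu(do),\qquad\Psi(x)=x\log x-x+1.\tag{S2.1}$$

*Step 1: the two derivatives.* For $\theta\in[-\frac12,1]$, put
$$Z_m=\mathsf E_0L_m^{1+\theta}=\mathsf E_1L_m^\theta,\qquad Z=\sum_m\pi_m(t)Z_m,\qquad R(\theta,t)=\theta^{-1}\log Z .$$
Since $L_m\le B^m$, the function $Z$ is analytic for $-1<\theta<2$ and $t>0$. It equals $1$ at $\theta=0$, so $R$ extends smoothly there. We may therefore compute with $\theta\ne0$. Set
$$\phi(r)=\frac{r^{1+\theta}-1-(1+\theta)(r-1)}{\theta},\qquad \psi(r)=\frac{r\,\Psi(r^\theta)}{\theta^2},\qquad \mathcal E_m=\mathsf E_0[L_m^{1+\theta}\phi(r_{m+1})],$$
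with $\psi(0)=0$. The martingale property gives $Z_{m+1}-Z_m=\theta\mathcal E_m$. Hence
$$Z\,\partial_tR=\sum_m\pi_m(t)\,\mathcal E_m.\tag{S2.2}$$
For a Poisson$(t)$ sample from $\mathsf P_1$ and $f=L^\theta$, the left side of (S2.1) equals $\theta^2Z\,\partial_\theta R$. Changing measure on the right side gives
$$Z\,\partial_\theta R\le t\sum_m\pi_m(t)\,\mathsf E_0[L_m^{1+\theta}\psi(r_{m+1})].\tag{S2.3}$$

*Step 2: comparison of $\psi$ and $\phi$.* Let $r_0=4^dB$ and $\zeta(r)=r^{1/d}\mathbf 1\{r>r_0\}$. We claim that, uniformly in $\theta$,
$$\psi(r)\le C\phi(r)+Cr^{1+\theta}\zeta(r).\tag{S2.4}$$
We have $\phi(1)=\phi'(1)=0$ and $\phi''(r)=(1+\theta)r^{\theta-1}$. Thus $\phi$ is convex, $\phi(r)\ge c(r-1)^2$ on $[0,r_0]$, and $\phi(r)\ge cr$ for $r\ge2$. Also $\Psi(e^y)=\int_0^yxe^x\,dx$, so
$$\psi(r)\le\tfrac12\max(r,r^{1+\theta})\log^2r .$$
On $[0,r_0]$ this is at most $C(r-1)^2$. If $r>r_0$ and $\theta>-1/(2d)$, it is at most $Cr^{1+\theta+1/d}$. If $r>r_0$ and $\theta\le-1/(2d)$, then $\Psi(r^\theta)\le1$, so $\psi(r)\le4d^2r\le C\phi(r)$. This proves (S2.4).

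Since $t\pi_{m-1}(t)=m\pi_m(t)$, equations (S2.2)–(S2.4) give
$$Z\,\partial_\theta R\le Ct\,Z\,\partial_tR+C\sum_{m\ge1}\pi_m(t)\,b_m,\qquad b_m=m\,\mathsf E_0[L_m^{1+\theta}\zeta(r_m)].\tag{S2.5}$$

*Step 3: absorbing the large ratios.* Let $r^{(i)}$ be $L_m$ divided by the likelihood ratio of the sample with $O_i$ removed. By symmetry,
$$b_m=\mathsf E_0\Big[L_m^{1+\theta}\sum_{i\le m}\zeta(r^{(i)})\Big].$$
Let $\gamma^{(i)}$ be the largest $\gamma_{a,j}$ adjacent to $O_i$. If $r^{(i)}>r_0$, Lemma S2.1(i) gives $\gamma^{(i)}>2$, and hence $\zeta(r^{(i)})\le C\gamma^{(i)}\le C\phi(\gamma^{(i)})$. Each spacing is adjacent to at most two observations. Lemma S2.1(ii) therefore gives
$$b_m\le C(m+1)\mathcal E_m .$$

Fix $A\ge1$ and let $t\ge1$. By (S2.2), the terms with $m<At$ contribute at most $C(A+1)t\,Z\,\partial_tR$ to (S2.5). For the other terms, $r_m\le Bm^d$ gives $b_m\le Cm^2Z_m\le Cm^2B^m$. Since $Z\ge\pi_0(t)=e^{-t}$, their contribution divided by $Z$ is at most
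$$C\sum_{m\ge At}\frac{(4Bt)^m}{m!}\le C\,2^{-At}e^{8Bt}\le\frac12,$$
once $A=A(d,B)$ is large. We have proved
$$\partial_\theta R\le C_1t\,\partial_tR+\tfrac12,\qquad t\ge1,\quad-\tfrac12\le\theta\le1 .$$

*Step 4: integration.* The function $x\mapsto R(1-x,te^{C_1x})$ has derivative at least $-\frac12$ on $[0,\frac32]$. Hence
$$-2\log\bar\rho\big(te^{3C_1/2}\big)\ge\log\bar\chi(t)-1 .$$
The sequence $\rho_m$ is nonincreasing, and so is $\bar\rho$. Take $K=\lceil e^{3C_1/2}\rceil$. ∎

### S3 Proofs for Section 3.1

*Proof of Theorem 3.3.* By Cauchy–Schwarz, a test with level $\varepsilon$ and power $\beta$ on $m$ observations forces
$$\chi_m\ge\beta^2/\varepsilon.\tag{S3.1}$$
Thus $\chi_{M_\varepsilon}\ge9/(16\varepsilon)\ge\varepsilon^{-1/2}$, and supermultiplicativity gives $m_\varepsilon\le2M_\varepsilon$.

Conversely, suppose $m_\varepsilon<\infty$ and put $t=5m_\varepsilon$. A Poisson variable with integer mean has that mean as a median. Hence $\bar\chi(t)\ge\chi_t/2\ge\varepsilon^{-5}/2$, and Theorem 2.2 gives
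$$\rho_{Kt}\le2\bar\rho(Kt)\le2\sqrt{2e}\,\varepsilon^{5/2}\le\varepsilon .$$
The two error probabilities of the test $\{L_{Kt}>1\}$ sum to $\mathsf E_0\min(1,L_{Kt})\le\rho_{Kt}$. ∎

*Proof of Theorem 3.1.* From two samples of size $m$, generate $m$ labelled observations by tossing fair coins and taking the next unused observation from the indicated sample. Thus $N_\varepsilon\le M_\varepsilon\le Cm_\varepsilon$.

Now put $N=N_\varepsilon$. By Chebyshev's inequality, $16N$ labelled observations contain at least $N$ of each label with probability at least $11/12$. Apply the two-sample test to the first $N$ of each label, and accept if there are too few. The level is at most $\varepsilon$ and the power is at least $2/3$. By (S3.1), $\chi_{16N}\ge4/(9\varepsilon)\ge\varepsilon^{-1/3}$. Hence $m_\varepsilon\le48N$. ∎

*Proof of Corollary 3.2.* The new pair corresponds to $\vartheta h$. Let $S$ contain each of $1,\dots,m$ independently with probability $\vartheta^2$. Since $1+\vartheta^2y=(1-\vartheta^2)+\vartheta^2(1+y)$,
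$$\chi_m(\vartheta h)=\mathsf E\prod_{i\in S}\{1+h(U_{(i)})h(U'_{(i)})\}.$$
Given $S$, this is the second moment of the likelihood ratio, under $h$, of the sorted labels at the positions in $S$. The average of these likelihood ratios over $|S|=j$, viewed as functions on $\{\pm1\}^j$, is $L_j$. Jensen's inequality gives $\chi_m(\vartheta h)\ge\mathsf E\chi_{|S|}(h)$.

For $m=\lceil2m_\varepsilon/\vartheta^2\rceil$, the binomial variable $|S|$ is at least $2m_\varepsilon$ with probability at least $1/2$. So $\chi_m(\vartheta h)\ge\varepsilon^{-2}/2\ge1/\varepsilon$. Apply Theorem 3.1 to both pairs. ∎

### S4 Proofs of Theorems 2.3 and 3.4

Fix $t$ and one choice of $g$. Write
$$\delta=\mathcal I(t),\qquad \kappa=\sup_x\|\mathsf ED(x)\|,\qquad \ell_i=\Gamma_{i+1}-\Gamma_i .$$
The matrix $\Sigma(x)-\mathsf ED(x)\,\mathsf ED(x)^\top$ is positive semidefinite, so $\kappa^2\le\delta$.

**Lemma S4.1.**

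(a) $|D_i(x)|\le\kappa(2+\ell_i)$.

(b) $\|\Sigma(x)\|_{\rm HS}^2\le12\kappa^2\operatorname{tr}\Sigma(x)$.

(c) $\mathcal I(\lambda t)\ge\lambda\,\mathcal I(t)/\sqrt2$ *for* $\lambda\ge1$.

*Proof.* (a) The function $f(y)=\mathsf ED_0(y)=\int_0^\infty g(y+u)e^{-u}du$ satisfies $|f|\le\kappa$ and $g=f-f'$ almost everywhere. Integrate over the cell.

(b) Condition on $\Gamma_0,\dots,\Gamma_{i+1}$. The conditional mean of $(D_{i+l})_{l\ge1}$ has norm at most $\kappa$. Cauchy–Schwarz gives $\sum_{l\ge1}\Sigma_{i,i+l}^2\le\kappa^2\Sigma_{ii}$. By (a), $\Sigma_{ii}\le10\kappa^2$. Sum over $i$.

(c) Let $\widetilde D,\widetilde\Sigma$ correspond to $\lambda t$ and the starting point $\lambda x$. Retain each Poisson point with probability $1/\lambda$, and rescale by $1/\lambda$. This realizes $D_i(x)$ as $\lambda^{-1}\sum_{a\in B_i}\widetilde D_a$. The consecutive blocks $B_i$ have geometric sizes of mean $\lambda$ and are independent of $\widetilde D$. Since $\mathsf E|B_i||B_j|\le2\lambda^2$, Cauchy–Schwarz gives
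$$\Sigma_{ij}^2\le2\lambda^{-2}\sum_{a,b}\widetilde\Sigma_{ab}^2\,\mathsf P(a\in B_i,\ b\in B_j).$$
Sum over $i$ and $j$. ∎

Parts (a) and (c) show that $t_*<\infty$ when $F\ne G$.

Let $J(y)=\sum_{k\ge0}y^k/(k!)^2$. Then $|J(y)|\le e^{2\sqrt{|y|}}$ for all $y$, and $0\le J(y)\le e^y$ for $|y|\le1$. For $-1\le y<0$, the latter follows from $1+y\le J(y)\le1+y+y^2/4\le e^y$.

**Lemma S4.2.** *For $x,y\ge0$, put $V_i=D_i(x)D_i'(y)$ and $A=\sum_iV_i$. Then $\mathsf EA^4\le C\delta^4$. If $\delta$ is at most a small absolute constant $\delta_0$, then also*
$$\mathsf E\sup_l\prod_{i<l}J(V_i)^2\le3 .$$

*Proof.* Consider the Markov chain $z_i=(x+\Gamma_i,y+\Gamma_i')$, with natural filtration $\mathcal F_i$. The function $v(x,y)=\mathsf EA$ satisfies $|v|\le\kappa^2\le\delta$. Also $\mathsf EA^2=\operatorname{tr}\{\Sigma(x)\Sigma(y)\}\le\delta^2$. The martingale differences of the bounded variable $A$ are
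$$\xi_i=V_i+v(z_{i+1})-v(z_i).$$
Put $W_i=V_i^2e^{(\ell_i+\ell_i')/2}$. We claim that, from every starting point,
$$\mathsf E\sum_i\xi_i^2\le\delta^2,\qquad \mathsf E\sum_iW_i\le144\delta^2.\tag{S4.1}$$
The first sum is the variance of $A$. For the second, $u^le^{-u}/l!$ is the density of a sum of $l+1$ spacings, so
$$\mathsf E[D_i^2\ell_i^{\,l}]/l!=\mathsf E(D_i+\dots+D_{i+l})^2\le(l+1)\sum_{j=0}^l\Sigma_{i+j,i+j}.$$
Hence the vector $(\mathsf E[D_i^2e^{\ell_i/2}])_i$ has norm at most $\delta\sum_l(l+1)^22^{-l}=12\delta$. Independence and Cauchy–Schwarz give (S4.1).

Since $|\xi_i|\le|V_i|+2\delta$, Lemma S4.1(a) gives
$$\xi_i^4\le16V_i^4+16\delta^2\xi_i^2\le C\delta^2(W_i+\xi_i^2).$$
By the Markov property and (S4.1),
$$\mathsf E\Big(\sum_i\xi_i^2\Big)^2\le\mathsf E\sum_i\xi_i^4+2\delta^4\le C\delta^4 .$$
Burkholder's inequality $\mathsf E(\sum\xi_i)^4\le C\,\mathsf E(\sum\xi_i^2)^2$ proves the first assertion.

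Now let $\delta\le1/256$. For an absolute constant $C_0$,
$$J(V_i)^8e^{8v(z_{i+1})-8v(z_i)}\le1+8\xi_i+C_0(\xi_i^2+W_i).\tag{S4.2}$$
Indeed, if $|V_i|\le1$, the left side is at most $e^{8\xi_i}$, and $|\xi_i|\le3$. If $|V_i|>1$, it is at most $Ce^{8\sqrt\delta(4+\ell_i+\ell_i')}\le CW_i$, while $1+8\xi_i+16\xi_i^2\ge0$.

Put $q(z_i)=C_0\mathsf E[\xi_i^2+W_i\mid\mathcal F_i]$ and $S=\sum_iq(z_i)$. For $\delta\le\delta_0$, (S4.1) gives $\mathsf ES\le1$ from every starting point. As in Khas'minskii (1959), expanding $S^k$ over ordered indices and using the Markov property gives $\mathsf ES^k\le k!$. Thus $\mathsf Ee^{S/2}\le2$.

By (S4.2),
$$M_l=\exp\Big\{8v(z_l)-8v(z_0)-\sum_{i<l}q(z_i)\Big\}\prod_{i<l}J(V_i)^8$$
is a nonnegative supermartingale with $M_0=1$. The maximal inequality gives $\mathsf E\sup_lM_l^{1/2}\le2$. Finally $\prod_{i<l}J(V_i)^2\le e^{4\delta}M_l^{1/4}e^{S/4}$, and Cauchy–Schwarz gives the bound $2e^{4\delta}\le3$. ∎

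*Proof of Theorem 2.3.* Take $t=m$, $g=h(\cdot/t)$ and $x=y=0$. Let $\nu,\nu'$ count the points of $\Gamma,\Gamma'$ in $(0,t)$, and put $\Pi=\prod_iJ(V_i)$. We first show that
$$\sum_j\pi_j(t)^2\chi_j=\mathsf E[\Pi;\ \nu=\nu'].\tag{S4.3}$$
Encode a pair $(j,S)$, with $S\subset\{1,\dots,j\}$, by $k=j-|S|$ and the lengths $a_0,\dots,a_k\ge0$ of the runs of $S$ separated by its complement. Integrating out each run gives
$$\pi_j(t)\,\mathsf E\prod_{i\in S}h(U_{(i)})=e^{-t}\!\!\int_{0<y_1<\dots<y_j<t}\prod_{i\in S}g(y_i)\,dy=\mathsf E\Big[\prod_{i=0}^k\frac{D_i(0)^{a_i}}{a_i!};\ \nu=k\Big].$$
Square this using the independent copy, and sum over $k,a_0,\dots,a_k$. By (2.2) we obtain (S4.3). The interchange is valid because $\prod_iJ(|V_i|)\le e^{2t}$.

Let $\Pi_+$ be the maximum of $\prod_{i<l}|J(V_i)|$ over those $l$ with $\Gamma_l\le3t/4$. Define $\Pi_-$ in the same way after reflecting $g$ and both point sets in $(0,t)$ about $t/2$. By Lemma S4.2, $\mathsf E\Pi_\pm^2\le3$ and $\mathsf E\Pi^2\le3$.

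Suppose $\nu=\nu'$ and some $\Gamma_l$ lies in $[t/4,3t/4]$. Splitting the product at $l$ gives
$$|\Pi|\le\Pi_+\Pi_-\le\tfrac12(\Pi_+^2+\Pi_-^2).$$
The variable $\Pi_+$ is determined by $\Gamma'$ and $\Gamma\cap[0,3t/4]$. Given these, $\nu=\nu'$ has probability at most $\max_j\pi_j(t/4)\le C/\sqrt t$. The same argument applies to $\Pi_-$. The interval $[t/4,3t/4]$ contains no point of $\Gamma$ with probability $e^{-t/2}$. Therefore
$$\mathsf E[|\Pi|;\ \nu=\nu']\le C/\sqrt t+\sqrt3\,e^{-t/4}\le C/\sqrt t .$$
The left side of (S4.3) is at least $\chi_t\sum_{j\ge t}\pi_j(t)^2\ge c\chi_t/\sqrt t$. ∎

*Proof of Theorem 3.4.* For a large absolute integer $k$, $\chi_{km_{1/4}}\ge4^k$ exceeds the constant in Theorem 2.3. Hence $\mathcal I(km_{1/4})>\delta_0$. Lemma S4.1(c) and Theorem 3.1 give $t_*\le Cm_{1/4}\le CN_*$.

For the upper bound, choose $t\in[t_*,2t_*]$ with $\delta=\mathcal I(t)\ge1$. Choose $x$ and $g$ with $\|\Sigma(x)\|_{\rm HS}\ge\delta/2$. After reversing the order of the data if necessary, $g=h(\cdot/t)$. Use (3.1) with $\mathsf M=\Sigma(x)/\|\Sigma(x)\|_{\rm HS}$.

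Under the null, condition on the positions and groups. Each $Q_j$ is then a polynomial of degree two in independent fair signs, with second moment $\sigma_j^2$. Bonami's inequality (O'Donnell, 2014, Theorem 9.21) gives $(\mathsf E|Q_j|^q)^{1/q}\le(q-1)\sigma_j$ for $q\ge2$. The expected number of cells is $t+1$, so
$$\mathsf P_0(T>eq)\le(t+1)e^{-q}.\tag{S4.4}$$

Under the alternative, rescale the positions to $(0,t)$. The separators to the right of $x$, continued independently beyond $t$, generate $D=D(x)$. Put $Y=D^\top\mathsf MD$. With $y=x$ in Lemma S4.2, we have $Y=\mathsf E[A^2\mid\Gamma]/\|\Sigma(x)\|_{\rm HS}$. Thus $\mathsf EY\ge\delta/2$ and $\mathsf EY^2\le C\delta^2$. The Paley–Zygmund inequality gives $\mathsf P(Y\ge1/4)\ge c$.

Let $j$ be the cell containing $x$. Independently of $Y$, with probability at least $1-e^{-1/4}$, this cell starts within $1/4$ of $x$. The vector $\bar D$ of integrals of $g$ over cells $j,j+1,\dots$ then satisfies $\|\bar D-D\|\le1/4$. The cell lengths satisfy $\bar\ell_i\le\ell_i+1/4$. The matrix $\mathsf M$ is positive semidefinite with operator norm at most one, and $\mathsf E\sum_{i,l}\mathsf M_{il}^2(\ell_i+\frac14)(\ell_l+\frac14)\le3$. By Markov's inequality there are absolute constants $c_1,C_2$ such that, with probability at least $c_1$,
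$$\bar Y:=\bar D^\top\mathsf M\bar D\ge\frac1{16},\qquad \varrho^2:=\sum_{i,l}\mathsf M_{il}^2\bar\ell_i\bar\ell_l\le C_2^2 .$$

Given the separators, the variables $S_{j+i},\widetilde S_{j+i}$ are independent, with means $\lambda\bar D_i$ and variances $\lambda\bar\ell_i$. Conditionally, therefore, $\mathsf EQ_j=\lambda^2\bar Y$, $\mathsf E\sigma_j^2=\lambda^2\varrho^2$, and
$$\operatorname{Var}Q_j=2\lambda^3\sum_i\bar\ell_i(\mathsf M\bar D)_i^2+\lambda^2\varrho^2\le2\lambda^3\varrho\bar Y+\lambda^2\varrho^2 .$$
The last step uses that the matrix $(\bar\ell_i^{1/2}\mathsf M_{il}\bar\ell_l^{1/2})$ has operator norm at most $\varrho$. For $\lambda\ge C$, Chebyshev's and Markov's inequalities give $Q_j\ge\lambda^2/32$ and $\sigma_j\le2C_2\lambda$ with conditional probability at least $1/2$. Hence
$$\mathsf P_1\{T\ge\lambda/(64C_2)\}\ge c_1/2 .$$

Take $q=\log\{8(t+1)/c_1\}$ and $\lambda=C\log(2t)$ with $C$ large. By (S4.4), the test $\{T>eq\}$ has level at most $c_1/8$, and its power is at least $c_1/2$. Two samples of size $\lceil8(1+2\lambda)t/c_1\rceil$ suffice to generate the Poisson sample, except with probability at most $c_1/8$. In that case we accept. Repeat on disjoint subsamples, and reject if the rejection frequency exceeds $c_1/4$. A bounded number of repetitions makes both error probabilities at most $1/4$. ∎

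### S5 Proofs for Section 3.3

*Proof of Proposition 3.5.* Fix $\eta>0$. Let $h_K$ be the average of $h$ over $K$ equal cells. Choose $K\geq 2N$ with $N\|h-h_K\|_1\le\eta$ and $4N^2/K\le\eta$.

For positive integers $a_1<\dots<a_{2N}$ and a permutation $\sigma$, let $\varphi_a(\sigma)$ be the mean of $\varphi$ when observation $i$ equals $a_{\sigma(i)}$ plus an independent uniform variable on $(0,1)$. Colour the set $a$ by the values of $\varphi_a$ rounded to accuracy $\eta$. Ramsey's theorem gives integers $b_1<\dots<b_K$ and a $[0,1]$-valued function $\varphi_0$ such that $|\varphi_a-\varphi_0|\le\eta$ for all their $2N$-subsets $a$. Regard $\varphi_0$ as a rank test. Define $\tau(u)=b_j+Ku-j+1$ for $(j-1)/K\le u<j/K$.

Under the uniform null and under the densities $1\pm h_K$, positions within cells are independent and uniform. Two observations share a cell with probability at most $\eta$. In both cases, after applying $\tau$, the means of $\varphi$ and $\varphi_0$ differ by at most $2\eta$. Replacing $h_K$ by $h$ changes each mean by at most $\eta$.

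So $\varphi_0$ has level at most $\alpha+2\eta$, and $\alpha\varphi_0/(\alpha+2\eta)$ has level at most $\alpha$. The power of $\varphi$ against $F^\tau,G^\tau$ is therefore at most $(1+2\eta/\alpha)\beta_N+4\eta$. Let $\eta\to0$. ∎

*Proof of Proposition 3.6.* Put $b(u)=\min\{u,1-u,\varpi\sqrt{u(1-u)}\}$. This function is concave, symmetric and 1-Lipschitz, and $|\Lambda|\le b$. For $u\le1/2$, $|b'(u)|\le b(u)/u\le\min(1,\varpi/\sqrt u)$. Hence $\|b'\|_2^2\le C\varpi^2\log(e/\varpi)$.

Let $T_+$ and $T_-$ be the $L^p$ norms of the positive and negative parts of $\widehat F^{[-n]}-\widehat G^{[-n]}$. Then $\max T_\pm\le\widehat\Delta_{n,p}\le2^{1/p}\max T_\pm$. The statistic $T_+$ increases with the first sample and decreases with the second, and $T_-$ does the opposite.

From common uniform variables, generate samples by inversion from the four pairs of distribution functions
$$(u,u),\qquad(u+\Lambda,\,u-\Lambda),\qquad(u-b,\,u+b),\qquad(u+b,\,u-b),$$
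and then apply $H^{-1}$. Index the pairs by $0,1,2,3$. The statistic $T_+$ is largest under pair 2, and $T_-$ is largest under pair 3. Thus
$$\{\widehat\Delta^{(1)}_{n,p}>2^{1/p}q\}\subset\{\widehat\Delta^{(0)}_{n,p}>q\}\cup\{T_+^{(0)}\le q<T_+^{(2)}\}\cup\{T_-^{(0)}\le q<T_-^{(3)}\}.$$
By monotonicity, the probability of each of the last two events is a difference of two rejection probabilities. It is bounded by a total variation distance, which is at most $\frac12\{(1+\|b'\|_2^2)^{2N}-1\}^{1/2}$. The hypotheses force $N\|b'\|_2^2\ge c$. This proves the first assertion and gives $\varpi^{-2}\le CN\log(2N)$.

It remains to prove $N_*\le C\varpi^{-2}$. After a reflection if necessary, some $u\le1/2$ has $|\Lambda(u)|\ge\varpi\sqrt u/2$, and then $u\ge\varpi^2/4$. Put $m=\lceil72/\varpi^2\rceil$ and $j=\lceil mu\rceil\le2mu$. For $V\sim\mathrm{Beta}(j,m-j)$,
$$\sum_{i\le j}\mathsf Eh(U_{(i)})=m\,\mathsf E\Lambda(V),\qquad \mathsf E|V-u|\le2\sqrt j/m .$$
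Since $\Lambda$ is 1-Lipschitz, the sum has absolute value at least $\sqrt j\,(\varpi\sqrt{m/8}-2)\ge\sqrt j$. The singletons in (2.2) and Cauchy–Schwarz give $\chi_m\ge2$. Thus $\chi_{2m}\ge4$, and Theorem 3.1 applies. ∎

### S6 Proofs for Section 4

*Proof of Proposition 4.1.* Let $n_0$ be the stated maximum. For $t\ge1$, put $\omega=2\pi k/t$ and $z=(1-\mathrm i\omega)^{-1}$.

We have $|D_j|\le\min(a\ell_j,2a/\omega)$, and $D_j=0$ unless $x+\Gamma_j<t$. Hence $\operatorname{tr}\Sigma(x)\le Ca^2t\min(1,\omega^{-2})$, and in particular $\kappa^2\le Ca^2t$.

For the untruncated function $a\sin\omega y$, the mean of $D_j(x)$ is $a\operatorname{Im}(e^{\mathrm i\omega x}z^{j+1})$. This vector has norm at most $a/\omega$. For $x\le t$, truncation at $t$ subtracts the corresponding vector started at $t$, convolved with the weights $\pi_j(t-x)$. So $\kappa\le2a/\omega$. Reflection only changes the sign of $h$. Lemma S4.1(b) now gives
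$$\mathcal I(t)^2\le Ca^4\min\{t^2,\ t^3/k^2,\ t^5/k^4\}.$$
Thus $t_*\ge cn_0$. By Theorem 3.4, it remains to show $N_*\le Cn_0$.

Since $\operatorname{Var}U_{(j)}\le1/(4m)$ and $h$ is $2\pi ka$-Lipschitz,
$$\sum_j\{\mathsf Eh(U_{(j)})\}^2\ge ma^2/2-\pi^2k^2a^2 .$$
By (2.2) and Theorem 3.1, $N_*\le C(a^{-2}+k^2)$. This settles the case $ka\le k_0$, for any absolute constant $k_0$.

Suppose $ka>k_0$ with $k_0$ large, and take $t=n_0$. Then $t\min(1,\omega^2)\ge k_0^{4/5}$ and $\omega\le2\pi t^{1/4}$. By (2.2) and Jensen's inequality,
$$\bar\chi(t)\ge1+\sum_{j,l\ge1}\{\mathsf Eg(\Gamma_j)g(\Gamma_{j+l})\}^2 .$$
Keep the terms with $t/8\le j\le t/4$ and $l\le\max(1,\omega^{-2})$, so that $j+l\le t/2$. Without truncation, the expectation equals $\frac12a^2\operatorname{Re}[z^l\{1-(1-2\mathrm i\omega)^{-j}\}]$. Also $\mathsf P(\Gamma_{j+l}>t)\le e^{-ct}$. Therefore
$$\mathsf Eg(\Gamma_j)g(\Gamma_{j+l})=\tfrac12a^2\big\{\operatorname{Re}z^l+O(e^{-ct\min(1,\omega^2)})\big\}.$$

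If $\omega\ge1$, then $\operatorname{Re}z\ge\omega^{-2}/2\ge ct^{-1/2}$, which dominates the error. If $\omega<1$, then $|z|^{2l}\ge1/e$ in our range, and the average of $(\operatorname{Re}z^l)^2$ over that range is at least $c$. This follows from $\operatorname{Re}z\ge1/2$ and the inequality $\max(\cos^2y,\cos^22y)\ge1/4$. Again the error is negligible for large $k_0$. In both cases,
$$\bar\chi(t)\ge1+ca^4t\min(\omega^{-2},\omega^{-4})\ge1+c .$$
Since $\chi_j\le2^j$, we have $\bar\chi(t)\le\chi_m+2^{-m}e^{3t}$. So $\chi_m\ge1+c/2$ for some $m\le Ct$. Supermultiplicativity and Theorem 3.1 finish the proof. ∎

*Proof of Proposition 4.2.* We have $\mathcal I(t)\le(2tb)^2$. At $x=t(\frac12-b)$, $\Sigma_{00}(x)\ge\mathsf E[\ell_0^2;\ \ell_0\le tb]$, which tends to $2$ as $tb\to\infty$. So $t_*\asymp1/b$, and Theorem 3.4 gives the upper bound on $N_*$.

For the lower bound, let $\nu$ count the indices $i$ for which both $U_{(i)}$ and $U'_{(i)}$ lie within $b$ of $1/2$. By (2.2), $\chi_m\le\mathsf E2^\nu$. The variable $\nu$ is at most a $\mathrm{Binomial}(m,2b)$ count, so $\mathsf E4^\nu\le e^{6mb}$. Each order statistic has density at most $C\sqrt m$ on $[\frac14,\frac34]$, so $\mathsf E\nu\le Cb^2m^{3/2}$. Cauchy–Schwarz gives
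$$\chi_m\le1+Ce^{3mb}\,b\,m^{3/4}.$$
For $m=\lfloor\log(1/b)/(15b)\rfloor$, the right side tends to $1$ as $b\to0$. Theorem 3.1 gives the lower bound for small $b$, and $N_*\ge1$ covers the remaining range. ∎
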